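# Robust Online LQR Needs Both Randomness and Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown linear system driven by Gaussian noise and by an adversary. The adversary's input is unbounded, reacts to the past, and is never observed. As in $\mathcal H_\infty$ control, the adversary pays $\gamma^2$ per unit of energy. Regret is measured against the value of the game with known dynamics, although the state matrix cannot be identified.

We show that, outside degenerate cases, the minimax regret near a nominal plant is $\Theta(\sqrt T)$ or $\Theta(T)$ according to the sign of an explicit *bluffing margin*. The margin is positive for every stabilizable plant once $\gamma$ is polynomially large. An efficient algorithm then attains the optimal rate $\sqrt{d_u^2d_xT}$ for $d_u\le d_x$, the same as without an adversary. When the margin is negative, we compute the slope of the regret exactly. Every deterministic policy has linear regret, and every no-regret policy must be optimistic by an amount that does not vanish with time. In particular, certainty equivalence with naive exploration fails. This answers a question of Simchowitz and Foster (2020).

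## 1 Introduction

The linear quadratic regulator (LQR) with unknown dynamics is the standard test case for reinforcement learning in continuous spaces. Several algorithms achieve $\sqrt T$ regret for it (Abbasi-Yadkori and Szepesvári, 2011; Cohen et al., 2019; Mania et al., 2019). Simchowitz and Foster (2020) showed that the minimax rate with $d_x$ states and $d_u$ inputs is $\widetilde\Theta(\sqrt{d_u^2d_xT})$. They also showed that the simplest strategy attains it: fit a model by least squares, play its optimal controller, and add a little white noise.

These results assume that the model class is correct and that the disturbance is pure noise. Robust control is designed for situations where neither holds. Simchowitz and Foster closed by asking whether a robust version of their problem would require more sophisticated methods, such as optimism or robust synthesis. We take up that question:

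> *Can a learner match the best robust controller for an unknown linear system, and what kind of exploration does this take?*

**Does Naive Exploration Survive an Adversary?** We use the standard game formulation of $\mathcal H_\infty$ control (Başar and Bernhard, 1995), with added noise. The state evolves as
$$x_{t+1}=Ax_t+Bu_t+v_t+w_t,\qquad x_1=0,\qquad w_t\overset{\text{i.i.d.}}\sim\mathcal N(0,I).\tag{1.1}$$
The learner chooses $u_t$ and an adversary simultaneously chooses $v_t$. The learner observes the states, but neither $v_t$ nor the plant $\theta=(A,B)$. Its cost is $c(x,u)=x^\top Qx+|u|^2$. With known dynamics, the game is solved by a Riccati matrix $P$ and has value $J(\theta)=\operatorname{tr}P$ per step. The regret of a policy $\pi$ is
$$\mathrm{Reg}_T(\pi,\theta)=\sup_{\text{adversary}}\mathbb E\Big[\sum_{t=1}^T\big(c(x_t,u_t)-\gamma^2|v_t|^2\big)+x_{T+1}^\top Px_{T+1}\Big]-TJ(\theta).\tag{1.2}$$
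The terminal cost, as in Tsiamis et al. (2022), makes the optimal regret exactly zero when $\theta$ is known. Ordinary online LQR is the case $\gamma=\infty$.

Low regret means that the learner inherits the robustness guarantee of the design with known dynamics. For example, suppose $v_t$ comes from unmodeled nonlinear dynamics with $\sum_t|v_t|^2\le\alpha^2\sum_t|x_t|^2$, where $\alpha\gamma<1$. Then the expected total cost is at most $(TJ+\mathrm{Reg}_T)/(1-\alpha^2\gamma^2)$.

The difficulty is that $A$ cannot be estimated. Every trajectory of $(A,B)$ is also a trajectory of $(A',B)$, with disturbance $v_t+(A-A')x_t$. No amount of exploration separates the two.

### 1.1 Contributions

We consider plants in a ball of constant radius around a nominal plant $\theta_0=(A_0,B_0)$. The minimax regret is governed by the *bluffing margin* $\lambda(\theta_0)$, the smallest eigenvalue of an explicit quadratic form.

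**Theorem 1 (informal).** *If the margin is negative, every policy has linear regret. If it is positive, every policy has regret $\Omega(d_u\|A_0\|_F\sqrt T)$. If $A_0\ne0$, every deterministic policy has linear regret.*

**Theorem 2 (informal).** *On data that look like those of an ordinary LQR instance, every no-regret policy plays the controller of a model that minimizes $J+\gamma^2\cdot(\text{prediction error})$.*

Thus optimism is forced, and so is its exact weight. Neither deterministic optimism nor certainty equivalence with added noise suffices. A combination of noise and optimism is optimal.

**Theorem 3 (informal).** *If the margin is positive, Algorithm 1 has regret $O\big(\sqrt{d_u^2dT}+\gamma^2d^2\log^3(dT)\big)$, where $d=d_x+d_u$.*

The hidden constants and the radius of the ball depend only on operator norms and on the margin. Every stabilizable plant has positive margin once $\gamma$ is polynomially large. However, no constant multiple of the optimal $\mathcal H_\infty$ gain is always enough (Section 2.3). In the linear regime we find the exact cost of not knowing the plant.

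**Theorem 4 (informal).** *On every compact class of plants near $\theta_0$, the minimax regret per step converges to a limit given by a Riccati equation for the worst mixture of plants.*

### 1.2 Our Approach

All four results rest on one quantity. An adversary on the plant $\theta$ can *bluff*, by making the data look like equilibrium play on another plant $\theta'$. A no-regret learner must answer with the controller for $\theta'$. The adversary gains from this mistake and pays for the energy of the deception. If the net payoff is positive, regret is linear.

The same payoff is the difference between two values of the objective $J+\gamma^2\cdot(\text{prediction error})$. So if bluffing does not pay, the imitated plant minimizes this objective. Our algorithm runs online gradient descent on it. The margin supplies the curvature needed for polylogarithmic regret when $B$ is known, and the estimate of $A$ never needs to converge.

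To learn $B$, the algorithm injects noise that the adversary cannot anticipate. An error in $B$ can be offset to first order by a change in $A$, so it costs only its square. This gives the rate $\sqrt T$.

**Related Work.** Nonstochastic control of unknown systems (Hazan et al., 2020; Simchowitz, 2020) assumes bounded disturbances. It identifies the dynamics from random inputs to which the disturbance does not react. Chen and Hazan (2021) instead overpower a bounded disturbance with large inputs. Neither method can identify $A$ in our setting.

Minimax adaptive control (Didinsky and Başar, 1994; Rantzer, 2021; Ghai et al., 2022) allows unbounded disturbances and seeks a finite gain over a model class. Our benchmark is the optimum for each individual plant. Regret against the value of a game has been studied in finite Markov games (Wei et al., 2017), also with unobserved opponents (Tian et al., 2021). Wang et al. (2026) study online learning in zero-sum linear-quadratic games. We know of no earlier bound on (1.2) for an unobserved and unbounded opponent.

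Several of our tools are borrowed.

- Cost-biased estimation is due to Kumar and Becker (1982), and was developed for LQ control by Campi and Kumar (1998). There the bias is $o(t)$, whereas here it must be linear in $t$.
- Sokolov (1996) used the control objective to select among unidentifiable models in $\ell_1$ robust control.
- Theorem 4 follows the pattern of Blackwell (1956) and Aumann and Maschler (1995), with the reduction to online learning of Abernethy et al. (2011).
- Our perturbation argument and $\sqrt T$ lower bound adapt those of Simchowitz and Foster (2020), which use the indistinguishable directions of Polderman (1986).

### 1.3 Organization

Section 2 states the results and Section 3 proves perturbation bounds. Sections 4 and 5 prove the lower and upper bounds. Appendix A proves Theorem 4, and Appendix B proves the consequences in Section 2.3.

### 1.4 Preliminaries

**Assumptions.** The learner knows $Q\succeq I$, $\gamma<\infty$ and $T$. Put $s=\gamma^{-2}$ and $G=BB^\top-sI$. A plant is *regular* if there is $P\succeq0$ with $s\|P\|<1$ such that
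$$P=Q+A^\top PM,\qquad M:=(I+GP)^{-1}A,\qquad\rho(M)<1.\tag{1.3}$$
This is the classical condition for some state feedback to have $\mathcal H_\infty$ gain below $\gamma$. At $s=0$ it is the LQR Riccati equation.

Since $I+P^{1/2}GP^{1/2}\succeq(1-s\|P\|)I$, the inverse exists and $A^\top PM\succeq0$. Hence $P\succeq I$ and $\gamma>1$. Two solutions satisfy $P-P'=M^\top(P-P')M'$, so $P$ is unique. Define
$$N=PM,\quad K=-B^\top N,\quad L=sN,\quad F=A+L,\quad\Gamma=\sum_{k\ge0}M^k(M^k)^\top .$$
In equilibrium $u=Kx$ and $v=Lx$. The state matrix then appears to be $F$, the closed loop is $M=F+BK$, and the stationary covariance is $\Gamma$.

Write $|x|_X^2=x^\top Xx$. For all $x,u,v$,
$$c(x,u)-\gamma^2|v|^2+|Ax+Bu+v|_P^2-|x|_P^2=q_\theta(u-Kx,\ v-Lx),\tag{1.4}$$
where
$$q_\theta(\tilde u,\tilde v):=|\tilde u|^2+|B\tilde u+\tilde v|_P^2-\gamma^2|\tilde v|^2 .$$
Indeed, the left side of (1.4) and its gradient in $(u,v)$ both vanish at $(Kx,Lx)$.

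**Protocol and Regret.** The learner may use private random coins. The adversary knows $\theta$ and $\pi$, sees $x_{1:t}$ and $u_{1:t-1}$, and may randomize. It does not see the learner's coins or $w_t$. Its only constraint is $\mathbb E|v_t|^2<\infty$.

If some $u_t$ has infinite second moment, the adversary makes the regret infinite by stopping. We therefore assume finite second moments. By (1.4), the regret against a given adversary equals
$$\mathbb E\sum_{t=1}^Tq_\theta(u_t-Kx_t,\ v_t-Lx_t).\tag{1.5}$$
For a class $\mathcal M$ of regular plants, let $\mathcal R_T(\mathcal M)=\inf_\pi\sup_{\theta\in\mathcal M}\mathrm{Reg}_T(\pi,\theta)$.

**Additional Notation.** We write $\|\cdot\|$ for the operator norm and $\|X\|_\Gamma^2=\operatorname{tr}(X\Gamma X^\top)$. Derived matrices carry the decoration of their plant, as in $K'=K(\theta')$.

Fix a regular nominal plant $\theta_0$. Let $\mathcal B(\epsilon)$ be the set of plants with $\|A-A_0\|,\|B-B_0\|\le\epsilon$. Let $\kappa\ge2$ be an upper bound on
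$$\|A_0\|,\quad\|B_0\|,\quad\|P_0\|,\quad\|\Gamma_0\|,\quad(1-s\|P_0\|)^{-1},$$
and also on $1/\lambda(\theta_0)$ when the margin is positive. The letter $C$ denotes $\kappa$ to a universal power, which may change between occurrences. In the proofs, $O(\cdot)$ and $o(\cdot)$ may depend on the plants, $\gamma$ and the dimensions.

## 2 Main Results

Suppose the true plant is $\theta$, the learner plays $K'$, and the adversary makes the closed loop equal to $M'$. By (1.5), the stationary regret per step is the *bluffing payoff*
$$\beta(\theta,\theta'):=\|K'-K\|_{\Gamma'}^2+\|P^{1/2}(M'-M)\|_{\Gamma'}^2-\gamma^2\|M'-BK'-F\|_{\Gamma'}^2.\tag{2.1}$$
When $B=B'$, the last matrix is $F'-F$. The payoff has a second form.

**Lemma 2.1.** *For regular $\theta$ and $\theta'$,*
$$\beta(\theta,\theta')=\big(J'+\gamma^2\|L'\|_{\Gamma'}^2\big)-\big(J+\gamma^2\|M'-BK'-A\|_{\Gamma'}^2\big).$$

*Proof.* Average (1.4) over $x\sim\mathcal N(0,\Gamma')$, with $u=K'x$ and $v=(M'-BK'-A)x$. Since $\Gamma'-M'\Gamma'M'^\top=I$, this gives
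$$\beta(\theta,\theta')=\mathbb E\,c(x,K'x)-\gamma^2\|M'-BK'-A\|_{\Gamma'}^2-J.$$
Subtract the same identity for $\beta(\theta',\theta')=0$. ∎

**Definition 2.2 (Bluffing margin).** For $E\in\mathbb R^{d_x\times d_x}$, let dots denote derivatives along $(A+tE,B)$ at $t=0$. Define
$$\mathcal H_\theta(E)=\|\dot F\|_\Gamma^2-s\big(\|\dot K\|_\Gamma^2+\|P^{1/2}\dot M\|_\Gamma^2\big),\qquad\lambda(\theta)=\min_{\|E\|_F=1}\mathcal H_\theta(E).$$

The derivatives are given explicitly by (3.1). By (2.1),
$$\beta\big(\theta,(A+tE,B)\big)=-\gamma^2t^2\mathcal H_\theta(E)+o(t^2).\tag{2.2}$$

### 2.1 Lower Bounds

**Theorem 1.** *Let $\epsilon>0$ be such that every plant in $\mathcal B(\epsilon)$ is regular.*

1. *If $\lambda(\theta_0)<0$, then $\liminf_T\mathcal R_T(\mathcal B(\epsilon))/T>0$. This holds even if $B=B_0$ is known.*
2. *If $\lambda(\theta_0)>0$, then $\liminf_T\mathcal R_T(\mathcal B(\epsilon))/\sqrt T\ge d_u\|A_0\|_F/C$.*
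3. *If $A_0\ne0$, there is $c_0>0$ such that, for all large $T$, every deterministic policy has regret at least $c_0T$ on some plant in $\mathcal B(\epsilon)$. The same holds for randomized policies if the adversary sees $u_t$ before choosing $v_t$.*

Part 3 holds because an adversary who can predict the exploration can cancel what it reveals, at a cost that is sublinear whenever the exploration is. The next theorem describes how a successful policy must use its data.

**Theorem 2.** *Suppose $\pi$ has regret $o(T)$ on every plant of a class $\mathcal M$. Fix $\theta=(A,B)\in\mathcal M$, and run $\pi$ on the adversary-free system $x_{t+1}=Fx_t+Bu_t+w_t$, where $F=F(\theta)$. Then*
$$\mathbb E\sum_{t=1}^T|u_t-K(\theta)x_t|^2=o(T),\qquad A\in\operatorname*{argmin}_{A':\,(A',B)\in\mathcal M}\Big\{J(A',B)+\gamma^2\|A'-F\|_{\Gamma(\theta)}^2\Big\}.$$

The norm on the right is the excess prediction error of $A'$ along the trajectory. If $(F,B)\in\mathcal M$ and $A\ne0$, the theorem gives $J(A,B)<J(F,B)$. The policy must then act forever on a model that is strictly more favorable than the one generating its data.

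### 2.2 Upper Bound

**Theorem 3.** *There are universal constants $a,b$ with the following property. If $\lambda(\theta_0)>0$, then Algorithm 1 with $r=\kappa^{-a}$ satisfies, for every $\theta\in\mathcal B(r^2)$ and every $T$,*
$$\mathrm{Reg}_T\le\kappa^b\Big(\sqrt{d_u^2dT}+\gamma^2d^2\log^3(dT)\Big).$$

The leading term has no logarithmic factor. Both it and the radius depend on $\gamma$ only through $\kappa$.

The next result makes no assumption on the margin. Let $\mu$ be a distribution over plants with a common $B$, and put $A_\mu=\mathbb E_\mu A$. Let $P_\mu$ be the solution of (1.3) near $P_0$ for the plant $(A_\mu,B)$, with $Q$ replaced by
$$Q-\gamma^2\,\mathbb E_\mu(A-A_\mu)^\top(A-A_\mu).$$

**Theorem 4.** *For every regular $\theta_0$ there is $\epsilon>0$ such that every nonempty compact $\mathcal M\subseteq\mathcal B(\epsilon)$ satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R_T(\mathcal M)}T=\Psi(\mathcal M):=\max_\mu\big\{\operatorname{tr}P_\mu-\mathbb E_\mu J\big\},$$
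*where $\mu$ ranges over distributions on $\mathcal M$ with a common $B$.*

### 2.3 Consequences and Examples

For large $\gamma$, the adversary does not change the minimax rate.

**Corollary 1.** *Let $\theta_0$ be stabilizable, with LQR Riccati solution $P_{\rm lqr}$, and put $p=\max\{2,\|B_0\|,\|P_{\rm lqr}\|\}$. There is a universal $c$ such that, for $\gamma\ge p^c$, the plant is regular, $\lambda(\theta_0)\ge1/2$, and we may take $\kappa=p^c$.*

*If also $d_u\le d_x$ and $\|A_0\|_F^2\ge d_x/p$, then for large $T$ the minimax regret on a ball of radius $1/\mathrm{poly}(p)$ is $\sqrt{d_u^2d_xT}$, up to factors polynomial in $p$.*

The adversary does change which algorithms work.

**Corollary 2.** *Let $\theta$ be regular. Suppose that on the adversary-free system $(F,B)$ a policy converges to a gain $K^\sharp\ne K(\theta)$, meaning that $T^{-1}\sum_t|u_t-K^\sharp x_t|^2\to0$ in probability. Then its regret on $\theta$ is $\Omega(T)$.*

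*For every regular scalar plant with $AB\neq0$, the LQR gain of $(F,B)$ differs from $K(\theta)$. So does the game gain $K(F,B)$, whenever it exists.*

This covers any method that consistently estimates an adversary-free plant and converges to either design. Examples are certainty equivalence with vanishing exploration noise, and robust synthesis over shrinking confidence sets (Dean et al., 2018). The fitted matrix $F$ already contains the adversary, so a robust design for $F$ counts the adversary twice.

Finally, the linear regime can extend far above the optimal $\mathcal H_\infty$ gain $\gamma_\star$.

**Proposition 5.** *Let $A_0=\operatorname{diag}(a,0)$, $B_0=(0,1)^\top$ and $Q=I$, with $0.96<a<1$, so that $\gamma_\star=1/(1-a)$. For $\gamma_\star<\gamma\le\gamma_\star^{3/2}/5$, the plant is regular and $\lambda(\theta_0)<0$.*

## 3 Perturbation Bounds for the Game Riccati Equation

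Put $\varrho=1-1/(4\kappa)$.

**Lemma 3.1.** *A product of $k$ matrices, each within $\kappa^{-3/2}/4$ of $M_0$, has norm at most $\sqrt\kappa\,\varrho^k$.*

*Proof.* We have $I\preceq\Gamma_0\preceq\kappa I$ and $M_0\Gamma_0M_0^\top=\Gamma_0-I$. Hence $\|\Gamma_0^{-1/2}M_0\Gamma_0^{1/2}\|\le1-1/(2\kappa)$, and each factor $X$ satisfies $\|\Gamma_0^{-1/2}X\Gamma_0^{1/2}\|\le\varrho$. ∎

The next lemma uses the self-bounding ODE method of Simchowitz and Foster (2020). It also lets $s$ vary around its nominal value $s_0$, and allows $s_0=0$.

**Lemma 3.2.** *There is $r_0=1/C$ such that every plant in $\mathcal B(r_0)$ is regular at every $s\ge0$ with $|s-s_0|\le r_0$, and satisfies $s\|P\|\le1-1/(2\kappa)$. On this set, each $f\in\{P,M,N,K,F,\Gamma\}$ is smooth with $\|f\|\le C$. For perturbations $\Delta,\Delta'$ of $(A,B)$,*
$$\|\mathrm df[\Delta]\|\le C\|\Delta\|,\qquad\|\mathrm df[\Delta]\|_F\le C\|\Delta\|_F,\qquad\|\mathrm d^2f[\Delta,\Delta']\|_F\le C\|\Delta\|_F\|\Delta'\|.$$

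*Proof.* The derivative of $Q+A^\top(P^{-1}+G)^{-1}A$ with respect to $P$ is $X\mapsto M^\top XM$. Since $M$ is stable, the implicit function theorem applies at every regular plant. Differentiating (1.3) gives
$$\begin{aligned}\dot P&=\sum_{k\ge0}(M^k)^\top\big(\dot A^\top N+N^\top\dot A-N^\top\dot GN\big)M^k,\\ \dot M&=(I+GP)^{-1}\big(\dot A-\dot GN-G\dot PM\big).\end{aligned}\tag{3.1}$$

Follow the solution along a segment from $(A_0,B_0,s_0)$, for as long as $\|P-P_0\|\le1/(4\kappa)$ and $\|M-M_0\|\le\kappa^{-3/2}/4$. In this region $s\|P\|\le1-1/(2\kappa)$, provided $r_0\le1/(8\kappa^2)$. Hence $\|(I+GP)^{-1}\|\le C$, and Lemma 3.1 gives $\|M^k\|\le\sqrt\kappa\varrho^k$. Thus $\|\dot P\|,\|\dot M\|\le Cr_0$. For $r_0=1/C$ small enough, the solution stays strictly inside the region and extends to the whole segment.

Each term in (3.1), and in the resulting derivatives of $N,K,F,\Gamma$, contains exactly one factor from $\Delta$. The other factors are bounded in operator norm, with geometrically summable bounds. This proves both first-order estimates. Differentiating again replaces one of the other factors by a matrix of norm at most $C\|\Delta'\|$. The $k$th term of a series gains a factor of order $k$, so the series remains bounded by $C$. ∎

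**Lemma 3.3.** *Suppose $\lambda(\theta_0)>0$ and $r\le1/C$. If $\theta,\theta'\in\mathcal B(r)$ have the same $B$, then*
$$\beta(\theta,\theta')\le-\frac{\gamma^2}{2\kappa}\|A'-A\|_F^2.$$

*Proof.* Put $E=A'-A$. By Lemma 3.2, the differences $K'-K$, $M'-M$ and $F'-F$ are within $Cr\|E\|_F$, in Frobenius norm, of the derivatives at $\theta_0$ in direction $E$. Also $\|\Gamma'-\Gamma_0\|,\|P-P_0\|\le Cr$. Hence $s\beta(\theta,\theta')\le-\mathcal H_{\theta_0}(E)+Cr\|E\|_F^2$. ∎

The lower bounds use perturbations that preserve $A+BK_0$. The next lemma is the game version of a computation of Abeille and Lazaric (2018). Write $\|(X,Y)\|_0^2=\|X\|_{\Gamma_0}^2+\|P_0^{1/2}Y\|_{\Gamma_0}^2$.

**Lemma 3.4.** *At $t=0$, the derivatives along $(A_0-t\Delta K_0,\ B_0+t\Delta)$ satisfy*
$$\frac{\|\Delta^\top N_0\|_F}C\le\|(\dot K,\dot M)\|_0\le C\|\Delta^\top N_0\|_F,\qquad\gamma^2\|\dot L\|_{\Gamma_0}^2\le\Big(1-\frac1\kappa\Big)\|(\dot K,\dot M)\|_0^2.$$

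*Proof.* Put $Y=\Delta^\top N_0$. Since $B_0^\top N_0=-K_0$, (3.1) gives $\dot P=0$ and $\dot M=-(I+G_0P_0)^{-1}B_0Y$. Therefore $\dot K=-Y-B_0^\top P_0\dot M$, which proves the first claim. Also $\dot L=sP_0\dot M$, and $s\|P_0\|\le1-1/\kappa$ proves the second. ∎

## 4 Proof of Lower Bounds (Theorems 1 and 2)

### 4.1 A Profitable Bluff Forces Linear Regret

**Lemma 4.1.** *Let $\beta(\theta,\theta')>0$. Suppose that $B=B'$, or that the adversary can determine $u_t$ before choosing $v_t$. Then there is $c_0>0$ such that, for all large $T$, every policy has regret at least $c_0T$ on $\theta$ or on $\theta'$.*

*Proof.* On $\theta'$, let the adversary play $v_t=L'x_t$. Put $z_t=u_t-K'x_t$ and $U=\mathbb E\sum_t|z_t|^2$. By (1.5), the regret on $\theta'$ is at least $U$.

The state obeys $x_{t+1}=M'x_t+B'z_t+w_t$. Let $x_t^\circ$ solve this recursion with $z\equiv0$. Since $M'$ is stable, $\mathbb E\sum_t|x_t-x_t^\circ|^2=O(U)$, and the covariance of $x_t^\circ$ tends to $\Gamma'$ geometrically.

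On $\theta$, let the adversary play $v_t=(F'-A)x_t+(B'-B)u_t$, which the hypothesis permits. The states and inputs have the same law as before, and
$$u_t-Kx_t=(K'-K)x_t+z_t,\qquad v_t-Lx_t=(M'-BK'-F)x_t+(B'-B)z_t.$$
By (1.5) and Cauchy–Schwarz, the regret is $T\beta(\theta,\theta')+O(\sqrt{TU}+U+1)$. If $U\le c_0T$ for a small enough $c_0$, this is at least $T\beta(\theta,\theta')/2$. ∎

*Proof of Theorem 1, parts 1 and 3.* Part 1 follows from (2.2) and Lemma 4.1.

For part 3, $A_0\ne0$ implies $N_0\ne0$, so choose $\Delta$ with $\Delta^\top N_0\ne0$. Let $\theta(t)=(A_0-t\Delta K_0,B_0+t\Delta)$. In the formula (2.1) for $\beta(\theta(t),\theta_0)$, the last matrix equals $L_0-L(\theta(t))$. Lemma 3.4 gives
$$\beta(\theta(t),\theta_0)\ge\frac{t^2}\kappa\|(\dot K,\dot M)\|_0^2+o(t^2)>0$$
for small $t\ne0$. The adversary can compute the next input of a deterministic policy, so Lemma 4.1 applies. ∎

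*Proof of Theorem 2.* The adversary-free system $(F,B)$ generates the same process as $\theta$ with $v_t=Lx_t$. The first claim therefore follows from (1.5). For each $(A',B)\in\mathcal M$, Lemma 4.1 forces $\beta((A',B),\theta)\le0$. By Lemma 2.1, this says
$$J(A,B)+\gamma^2\|F-A\|_\Gamma^2\le J(A',B)+\gamma^2\|F-A'\|_\Gamma^2.\qquad∎$$

### 4.2 Alternative Instances

We turn to part 2. Assume $A_0\ne0$ and put $\nu=\|N_0\|_F$. Since $A_0=(P_0^{-1}+G_0)N_0$, we have $\nu\ge\|A_0\|_F/C$.

A positive margin makes the map $E\mapsto\dot F$ invertible. By the implicit function theorem, for small $\Delta$ there is a plant $\theta_\Delta=(A_\Delta,B_0+\Delta)$, smooth in $\Delta$, with $F(\theta_\Delta)=F_0-\Delta K_0$. Let the adversary play its equilibrium strategy on $\theta_\Delta$. Then
$$x_{t+1}=F_0x_t+B_0u_t+\Delta z_t+w_t,\qquad z_t:=u_t-K_0x_t,\tag{4.1}$$
and the regret is at least $\mathbb E\sum_t|u_t-K_\Delta x_t|^2$.

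**Lemma 4.2.** *We have $K_\Delta=K_0+\mathcal K(\Delta)+O(\|\Delta\|^2)$, where $\mathcal K$ is linear and*
$$\|\Delta^\top N_0\|_F/C\le\|\mathcal K(\Delta)\|_F\le C\|\Delta^\top N_0\|_F.$$

*Proof.* Split the tangent vector of $t\mapsto\theta_{t\Delta}$ as $(-\Delta K_0,\Delta)+(E,0)$. Use subscripts 1 and 2 for derivatives in these two directions. The constraint on $F$ gives $\dot F_2=-\dot L_1$. Since $\mathcal H_{\theta_0}(E)\ge0$, Lemma 3.4 gives
$$\|(\dot K_2,\dot M_2)\|_0^2\le\gamma^2\|\dot L_1\|_{\Gamma_0}^2\le(1-1/\kappa)\|(\dot K_1,\dot M_1)\|_0^2.$$
So the norm of the total derivative $(\dot K,\dot M)$ lies between $1/(2\kappa)$ and $2$ times $\|(\dot K_1,\dot M_1)\|_0$. Finally, $M_\Delta=F_0-\Delta K_0+(B_0+\Delta)K_\Delta$ gives $\dot M=B_0\dot K$. Lemma 3.4 now gives the claim. ∎

### 4.3 Completing the Proof

Let $\sigma_j$ be the singular values of $N_0$, and let $W$ be its orthogonal matrix of left singular vectors. For $\omega\in\{\pm1\}^{d_x\times d_u}$, set
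$$\Delta_\omega=hW\omega,\qquad h^2=\frac\alpha{\nu\sqrt T},$$
where $\alpha=1/C$ is chosen below. For large $T$, the corresponding plants lie in $\mathcal B(\epsilon)$. Write $K_\omega$ for their gains, and let $U$ be the policy's largest regret on them. We may assume $U\le\alpha d_u\nu\sqrt T$, since otherwise we are done.

**Low regret limits information.** Comparing $x_t$ with $x_t^\circ$ as in Lemma 4.1 gives $\|\mathbb E_\omega\sum_tx_tx_t^\top\|\le C(T+U)\le CT$ for large $T$. By Lemma 4.2,
$$\mathbb E_\omega\sum_t|z_t|^2\le2U+CT\|K_\omega-K_0\|_F^2\le C\alpha d_u\nu\sqrt T.$$
By (4.1), flipping the entry $(j,i)$ of $\omega$ changes the law of the data by KL divergence $2h^2\mathbb E_\omega\sum_tz_{t,i}^2$. The average of this over $i$ is at most $C\alpha^2$.

Choose $\alpha$ so that this average is at most $1/2$, and draw $\omega$ uniformly. By Pinsker's inequality, for each $j$, every estimator $\hat\omega$ errs on the entry $(j,i)$ with probability at least $1/4$ on average over $i$. Hence
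$$\mathbb E\|(\Delta_{\hat\omega}-\Delta_\omega)^\top N_0\|_F^2=4h^2\sum_{j,i}\sigma_j^2\,\mathbb P(\hat\omega_{ji}\ne\omega_{ji})\ge\frac{\alpha d_u\nu}{\sqrt T}.\tag{4.2}$$

**Low regret yields an estimator.** Let $\hat\omega$ minimize $\sum_t|u_t-K_{\hat\omega}x_t|^2$. Then $\mathbb E\sum_t|(K_{\hat\omega}-K_\omega)x_t|^2\le4U$. Writing $x_{t+1}=m_t+w_t$, we have
$$\sum_{t\le T}x_tx_t^\top\succeq\sum_{t<T}\big(w_tw_t^\top+m_tw_t^\top+w_tm_t^\top\big).$$
The cross terms form a martingale with second moment $O(T)$. So the left side dominates $(T/2)I$ with probability $1-O(1/T)$. Since $\|K_{\hat\omega}-K_\omega\|_F^2=O(h^2)$ always, we obtain
$$\mathbb E\|K_{\hat\omega}-K_\omega\|_F^2\le8U/T+o(T^{-1/2}).$$
Lemma 4.2 and (4.2) give $U\ge\alpha d_u\nu\sqrt T/C-o(\sqrt T)$. This proves part 2. ∎

## 5 Algorithm and Proof of Upper Bound (Theorem 3)

All projections below are in Frobenius norm, and amount to clipping singular values.

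> **Algorithm 1: Random probing, then optimistic gradient steps**
>
> **Input:** $\theta_0,\kappa,r,T$. Set $\epsilon=r^2$, $n=\lceil\sqrt{dT/r}\,\rceil$ and $R^2=d\log(dT)/r$.
>
> 1. For $t\le n$, play $u_t=K_0x_t+\eta_t$ with fresh $\eta_t\sim\mathcal N(0,I)$.
> 2. Let $\hat B$ be the projection of $B_0+\frac1n\sum_{t\le n}(x_{t+1}-A_0x_t-B_0u_t)\eta_t^\top$ onto $\{B':\|B'-B_0\|\le\epsilon\}$. Set $\hat A_{n+1}=A_0$.
> 3. For $t=n+1,\dots,T$:
>    - Compute $K_t,L_t,\Gamma_t$ for the model $\theta_t=(\hat A_t,\hat B)$, and play $u_t=K_tx_t$.
>    - Set $g_t=(x_{t+1}-\hat A_tx_t-\hat Bu_t)x_t^\top-L_t\Gamma_t$.
>    - Set $\chi_t=1$ if $|x_t|,|x_{t+1}|\le R$, and $\chi_t=0$ otherwise.
>    - Let $\hat A_{t+1}$ be the projection of $\hat A_t+\frac{4\kappa}{t-n}\chi_tg_t$ onto $\{A':\|A'-A_0\|\le r\}$.

The first term of $g_t$ is the usual least-squares step. By (3.1), $L\Gamma=\nabla_AJ/(2\gamma^2)$, so the second term moves toward models of lower value.

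### 5.1 Proof

Fix $\theta\in\mathcal B(\epsilon)$ and an adversary. We assume throughout that $r\le1/C$. The constants $C$ do not depend on $r$, which is fixed at the end.

**The probing phase.** The adversary can degrade the estimate of $B$, but only by paying for it. Put $\tilde v_t=v_t-Lx_t$, $V=\mathbb E\sum_{t\le n}|\tilde v_t|^2$ and $\delta=B-\hat B$.

**Lemma 5.1.** *The first $n$ terms of (1.5) sum to at most $Cnd_u-\gamma^2V/(8\kappa)$. Moreover,*
$$\mathbb E|x_{n+1}|^2\le C(d_x+V),\qquad\mathbb E\|\delta\|_F^2\le\frac{Cd_u(nd_x+V)}{n^2}.$$

*Proof.* Since $s\|P\|\le1-1/(2\kappa)$, Young's inequality gives
$$q_\theta(\tilde u,\tilde v)\le C|\tilde u|^2-\gamma^2|\tilde v|^2/(4\kappa).\tag{5.1}$$
The state obeys $x_{t+1}=(F+BK_0)x_t+(B\eta_t+w_t)+\tilde v_t$, and Lemma 3.1 applies to $F+BK_0$. So $x_t$ is the sum of a Gaussian part with covariance at most $CI$ and a part with total expected energy at most $CV$. This bounds $\mathbb E|x_{n+1}|^2$.

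The matrix $K_0-K$ has $d_u$ rows and norm at most $C\epsilon$. The same decomposition therefore gives $\mathbb E\sum_{t\le n}|u_t-Kx_t|^2\le Cnd_u+C\epsilon^2V$. With (5.1), this proves the first claim.

Before projection, the error in the estimate of $B$ is the average of
$$(B-B_0)(\eta_t\eta_t^\top-I)+\zeta_t\eta_t^\top,\qquad\zeta_t:=(F+BK_0-A_0-B_0K_0)x_t+\tilde v_t+w_t.$$
The vector $\eta_t$ is independent of the past and $\zeta_t$ jointly. These terms are thus martingale differences, with second moments at most $Cd_u(d_x+\mathbb E|\zeta_t|^2)$. Finally, $\mathbb E\sum_t|\zeta_t|^2\le C(nd_x+V)$, and projection does not increase the error. ∎

If $n\ge T$, the first claim with $T$ in place of $n$ proves the theorem. Assume $n<T$. From now on, sums run over $n<t\le T$ unless marked otherwise.

**A comparator with input matrix $\hat B$.** By Lemma 3.2, the map $A'\mapsto A+\delta K(A',\hat B)$ is a contraction of $\{\|A'-A_0\|\le r\}$ into itself. Let $\bar A$ be its fixed point, and put $\bar\theta=(\bar A,\hat B)$. Then $A+B\bar K=\bar A+\hat B\bar K$. Lemma 2.1, (2.1) and Lemma 3.2 give
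$$\bar J-J=\beta(\theta,\bar\theta)\le C\|\delta\|_F^2.\tag{5.2}$$

**Regret decomposition.** Define $e_t$ by
$$x_{t+1}=M_tx_t+e_t+w_t.\tag{5.3}$$
Then $e_t$ is determined before $w_t$ is drawn. Put
$$D_t=\bar A-\hat A_t,\qquad Z_t=\delta(K_t-\bar K),\qquad\hat v_t=L_tx_t+e_t.$$
Here $\hat v_t$ is the disturbance according to the model $\theta_t$. Direct substitution gives
$$v_t=\hat v_t-(D_t+Z_t)x_t,\qquad g_t=(\hat v_t+w_t)x_t^\top-L_t\Gamma_t.\tag{5.4}$$
Identity (1.4) for the model $\theta_t$ gives
$$\mathbb E\big[c(x_t,u_t)-\gamma^2|\hat v_t|^2\big]\le\mathbb E\Big[|x_t|_{P_t}^2-|x_{t+1}|_{P_t}^2+J_t-\frac{\gamma^2}{2\kappa}|e_t|^2\Big].$$
Lemmas 2.1 and 3.3, applied to the pair $(\bar\theta,\theta_t)$, give
$$J_t-\bar J+2\gamma^2\langle L_t\Gamma_t,D_t\rangle-\gamma^2\|D_t\|_{\Gamma_t}^2=\beta(\bar\theta,\theta_t)\le-\frac{\gamma^2}{2\kappa}\|D_t\|_F^2.$$
Expand $|v_t|^2$ using (5.4), and combine the last two displays. The $t$th term of (1.5) is at most the expectation of
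$$\begin{aligned}&-\frac{\gamma^2}{2\kappa}\big(|e_t|^2+\|D_t\|_F^2\big)+(\bar J-J)+2\gamma^2\langle g_t,D_t\rangle\\&+\big(|x_t|_{P_t-P}^2-|x_{t+1}|_{P_t-P}^2\big)+\gamma^2\big(\|D_t\|_{\Gamma_t}^2-|(D_t+Z_t)x_t|^2\big)+2\gamma^2\hat v_t^\top Z_tx_t.\end{aligned}\tag{5.5}$$
We will absorb most of this into the first term. Define
$$\mathcal D=\mathbb E\sum\|D_t\|_F^2,\qquad\mathcal E=\mathbb E\sum|e_t|^2+\mathbb E|x_{n+1}|^2+d_x,\qquad\Lambda=R^4\log(eT).$$

**Lemma 5.2 (Large states).**
$$\mathbb E|x_{T+1}|^2+\mathbb E\sum_{t=n+1}^{T+1}|x_t|^2\mathbf 1\{|x_t|>R\}\le C\mathcal E.$$

*Proof.* By (5.3) and Lemma 3.1, $|x_t|\le a_t+b_t$, where
$$a_t=\sqrt\kappa\Big(\varrho^{t-n-1}|x_{n+1}|+\sum_{n<j<t}\varrho^{t-1-j}|e_j|\Big),\qquad b_t=\sqrt\kappa\sum_{n<j<t}\varrho^{t-1-j}|w_j|.$$
We have $\mathbb E\sum_{t=n+1}^{T+1}a_t^2\le C\mathcal E$ and $\mathbb Eb_t^2\le Cd_x$. Considering which of $a_t,b_t$ is larger gives
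$$|x_t|^2\mathbf 1\{|x_t|>R\}\le4a_t^2+4b_t^2\mathbf 1\{b_t>R/2\}.$$
Since $b_t\le C\max_j|w_j|$ and $r\le1/C$, the Gaussian tail bound makes the expected sum of the last terms at most $1$. ∎

**Lemma 5.3 (Gradient steps).** *We have $\sum\|\hat A_{t+1}-\hat A_t\|\,|x_{t+1}|^2\le C\Lambda$, and*
$$2\,\mathbb E\sum\langle g_t,D_t\rangle\le\frac{\mathcal D}{4\kappa}+Cr\mathcal E+C\Lambda.$$

*Proof.* The nuclear norm of $g_t$ is at most $C(d_x+\max\{|x_t|,|x_{t+1}|\}^2)$. Put $\alpha_t=4\kappa/(t-n)$. The estimate moves only when $\chi_t=1$, and then by at most $C\alpha_tR^2$. This proves the first claim.

For the second, we use the analysis of Hazan et al. (2007). Projection is nonexpansive, so
$$2\chi_t\langle g_t,D_t\rangle\le\frac{\|D_t\|_F^2-\|D_{t+1}\|_F^2}{\alpha_t}+C\alpha_tR^4.$$
Summation by parts bounds the expected total by $\mathcal D/(4\kappa)+C\Lambda$.

When $\chi_t=0$, we have $\max\{|x_t|,|x_{t+1}|\}>R\ge\sqrt{d_x}$. Since $\|D_t\|\le2r$, it follows that $|\langle g_t,D_t\rangle|\le Cr\max\{|x_t|,|x_{t+1}|\}^2$. Lemma 5.2 bounds the expected sum over these steps by $Cr\mathcal E$. ∎

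Call a sequence of matrices *slow* if it has the form $h(\hat A_t)$, where $h$ is $C$-Lipschitz and bounded by $Cr$ in operator norm. The function $h$ may depend on $\hat B$.

**Lemma 5.4 (Averaging).** *If $X_t$ is slow and symmetric, and $H_t$ is slow, then*
$$\Big|\mathbb E\sum\big(|x_t|_{X_t}^2-|x_{t+1}|_{X_t}^2\big)\Big|\le Cr\mathcal E+C\Lambda,\tag{5.6}$$
$$\Big|\mathbb E\sum\big(|H_tx_t|^2-\|H_t\|_{\Gamma_t}^2\big)\Big|\le Cr\,\mathbb E\sum\|H_t\|_F^2+Cr\mathcal E+C\Lambda.\tag{5.7}$$

*Proof.* For (5.6), sum by parts. Lemma 5.2 bounds the boundary terms, and the first claim of Lemma 5.3 bounds the increments.

For (5.7), take $\sigma=1\pm r$ and set
$$X_t=\sum_{k\ge0}\sigma^k(M_t^k)^\top H_t^\top H_tM_t^k.$$
By Lemmas 3.1 and 3.2, $X_t$ is slow, and
$$\|X_t\|\le Cr^2,\qquad\big|\operatorname{tr}X_t-\|H_t\|_{\Gamma_t}^2\big|\le Cr\|H_t\|_F^2.$$
By construction, $|H_tx_t|^2=|x_t|_{X_t}^2-\sigma|M_tx_t|_{X_t}^2$. Young's inequality and $\|X_t\|\le Cr^2$ give
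$$(1-r)|M_tx_t|_{X_t}^2-Cr|e_t|^2\le|M_tx_t+e_t|_{X_t}^2\le(1+r)|M_tx_t|_{X_t}^2+Cr|e_t|^2.$$
The middle expression has the same expectation as $|x_{t+1}|_{X_t}^2-\operatorname{tr}X_t$. Sum over $t$ and apply (5.6). The choice $\sigma=1+r$ gives the upper bound in (5.7), and $\sigma=1-r$ gives the lower bound. ∎

**Putting the pieces together.** By Lemma 3.2, the sequences $P_t-P$, $D_t+Z_t$, $K_t-\bar K$ and $\delta^\top N_t$ are slow. They satisfy
$$\|Z_t\|_F\le Cr\|D_t\|_F,\qquad\|K_t-\bar K\|_F\le C\|D_t\|_F,\qquad\|\delta^\top N_t\|_F\le C\|\delta\|_F.$$
By Lemma 5.4, the first two terms on the second line of (5.5) contribute at most $C\gamma^2(r\mathcal D+r\mathcal E+\Lambda)$ in total.

For the last term of (5.5), use $\gamma^2L_t=N_t$, $\|\delta\|\le r$ and $\gamma\ge1$:
$$\begin{aligned}2\gamma^2\hat v_t^\top Z_tx_t&=2\gamma^2e_t^\top\delta(K_t-\bar K)x_t+2(\delta^\top N_tx_t)^\top(K_t-\bar K)x_t\\&\le\gamma^2r|e_t|^2+2\gamma^2\sqrt r\,|(K_t-\bar K)x_t|^2+r^{-1/2}|\delta^\top N_tx_t|^2.\end{aligned}$$
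Apply (5.7) to the last two squares. Together with (5.2) and Lemma 5.3, this bounds the regret after time $n$ by
$$-\frac{\gamma^2}{4\kappa}\Big(\mathbb E\sum|e_t|^2+\mathcal D\Big)+C\sqrt r\,\gamma^2(\mathcal E+\mathcal D)+\frac C{\sqrt r}\big(T\,\mathbb E\|\delta\|_F^2+\gamma^2\Lambda\big).$$
Lemma 5.1 and $n^2\ge dT/r$ give
$$\mathcal E\le\mathbb E\sum|e_t|^2+C(d_x+V),\qquad T\,\mathbb E\|\delta\|_F^2\le Cd_u\sqrt{rdT}+CrV.$$
Adding the probing phase, the total regret is at most
$$-\gamma^2\Big(\frac1{8\kappa}-C\sqrt r\Big)\Big(V+\mathbb E\sum|e_t|^2+\mathcal D\Big)+\frac C{\sqrt r}\Big(d_u\sqrt{dT}+\gamma^2\Lambda\Big).$$
Take $r=\kappa^{-a}$ with $a$ large enough that the first term is nonpositive. Since $\Lambda\le Cr^{-2}d^2\log^3(dT)$, the theorem follows. ∎

## 6 Conclusion

Robust online LQR has the same minimax rate as ordinary online LQR when bluffing is strictly unprofitable, and linear regret when bluffing pays. Attaining the optimal rate requires both private randomness and persistent optimism.

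Two questions remain. Our algorithm starts from a nominal model of constant accuracy, which is more than the stabilizing controller needed when $\gamma=\infty$. Does a robust controller alone suffice? Also, when the margin is exactly zero, Theorem 4 decides whether the regret is linear but does not give the sublinear rate.

## References

- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
- M. Abeille and A. Lazaric. Improved regret bounds for Thompson sampling in linear quadratic control problems. ICML, 2018.
- J. Abernethy, P. Bartlett and E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 1995.
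- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- M. Campi and P. R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. *SIAM J. Control Optim.*, 1998.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.
- A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
- S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. NeurIPS, 2018.
- G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. CDC, 1994.
- U. Ghai, X. Chen, E. Hazan and A. Megretski. Robust online control with model misspecification. L4DC, 2022.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
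- E. Hazan, S. Kakade and K. Singh. The nonstochastic control problem. ALT, 2020.
- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 1982.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
- J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*, 1986.
- A. Rantzer. Minimax adaptive control for a finite set of linear systems. L4DC, 2021.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
- M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. ICML, 2020. arXiv:2001.09576.
- V. F. Sokolov. Closed-loop identification for the best asymptotic performance of adaptive robust control. *Automatica*, 1996.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
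- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. J. Pappas. Learning to control linear systems can be hard. COLT, 2022.
- S. Wang, W. Sun and A. A. Malikopoulos. An online learning approach for two-player zero-sum linear quadratic games. arXiv:2604.02619, 2026.
- C.-Y. Wei, Y.-T. Hong and C.-J. Lu. Online reinforcement learning in stochastic games. NeurIPS, 2017.

## A Proof of Theorem 4

Constants in $O(\cdot)$ here do not depend on $\epsilon$, $T$ or the tolerance $\tau$ below.

Put $\phi(A,B)=(A,A^\top A,J(A,B))$. For $z=(\bar A,S,j)$, define $Q_z=Q-\gamma^2(S-\bar A^\top\bar A)$ and
$$\ell(z;x,u,y)=|x|_{Q_z}^2+|u|^2-\gamma^2|y-\bar Ax|^2-j.$$
This function is affine in $z$, and
$$\ell(\phi(\theta);x,u,y)=c(x,u)-\gamma^2|y-Ax|^2-J(\theta).$$
Given an input matrix, let $P_z,K_z,M_z$ solve (1.3) with state matrix $\bar A$ and cost $Q_z$. By the implicit function theorem, these are smooth near the nominal data, and (1.4) still holds. For $z$ in the convex hull of $\phi(\mathcal M)$, they are within $O(\epsilon)$ of their nominal values.

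**Lower bound.** Fix $\mu$ with a common $B$, and put $z=\mathbb E_\mu\phi$. Let the adversary choose $y_t=Ax_t+v_t$ by a rule that does not depend on $A$. The law of the trajectory is then the same for all plants in the support of $\mu$. The $\mu$-average of the regret is
$$\mathbb E\Big[\sum_{t=1}^T\ell(z;x_t,u_t,y_t)+|x_{T+1}|_{X_{T+1}}^2\Big],\qquad X_{T+1}:=\mathbb E_\mu P.$$

Define $X_t=Q_z+\bar A^\top(X_{t+1}^{-1}+G)^{-1}\bar A$. Near $P_0$, this recursion has derivative $Y\mapsto M^\top YM$ with $M$ near $M_0$. It is therefore a contraction in the norm $\|\Gamma_0^{1/2}Y\Gamma_0^{1/2}\|$. For small $\epsilon$, $X_t$ tends to $P_z$ geometrically in $T-t$.

The computation behind (1.4) also holds with $X_t$ at the current state and $X_{t+1}$ at the next. Let the adversary play the stationary point of each such one-step game. The average regret is then at least
$$\sum_{t=1}^T(\operatorname{tr}X_{t+1}-j)=T(\operatorname{tr}P_\mu-\mathbb E_\mu J)-O(1).$$

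**Upper bound.** Fix $0<\tau\le\epsilon$. Run steps 1 and 2 of Algorithm 1 with $n=\lceil T^{2/3}\rceil$. Lemma 5.1 applies, since it does not use the margin. Let $\mathcal Z$ be the convex hull of
$$\{\phi(A',B'):(A',B')\in\mathcal M,\ \|B'-\hat B\|\le\tau\}.$$
If $\mathcal Z$ is empty, play $K_0$. Otherwise maintain $z_t\in\mathcal Z$ and play $K_{z_t}$, computed with input matrix $\hat B$. Let $z_{t+1}$ be the projection of $z_t+T^{-1/2}\chi_tg_t$ onto $\mathcal Z$. Here $\chi_t$ uses the threshold $R=\log T$, and
$$g_t=\big(2\gamma^2(x_{t+1}-\hat Bu_t)x_t^\top,\ -\gamma^2x_tx_t^\top,\ -1\big).$$
This is an unbiased gradient of $\ell_t(z):=\ell(z;x_t,u_t,x_{t+1}-\hat Bu_t-w_t)$.

Let $\Psi_\tau\ge0$ be the supremum of $\operatorname{tr}P_z-j$ over all possible $\hat B$ and $z\in\mathcal Z$. By weak compactness of the distributions on $\mathcal M$, we have $\Psi_\tau\downarrow\Psi(\mathcal M)$ as $\tau\downarrow0$.

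Condition on the probing phase. Define $e_t$ and $\mathcal E$ as in Section 5, with $M_t=M_{z_t}$ and conditional expectations. The proof of Lemma 5.2 applies for large $T$, and also gives $\mathbb E\sum|x_t|^2=O(T+\mathcal E)$.

Suppose first that $\|\delta\|\le\tau$, so that $\phi(\theta)\in\mathcal Z$. We make three estimates.

1. The payoff $c(x_t,u_t)-\gamma^2|v_t|^2-J$ differs from $\ell_t(\phi(\theta))$ by $O(\tau)(|x_t|^2+|e_t|^2)$. The expected total difference is $O(\tau)(T+\mathcal E)$.

2. The set $\mathcal Z$ has diameter $O(\epsilon)$. The argument of Lemma 5.3, with constant step size, gives
$$\mathbb E\sum\big(\ell_t(\phi(\theta))-\ell_t(z_t)\big)\le O(\sqrt TR^4)+O(\epsilon)\mathcal E.$$

3. Identity (1.4) for $z_t$, followed by summation by parts as in (5.6), gives
$$\mathbb E\sum\big(\ell_t(z_t)+|x_{t+1}|_P^2-|x_t|_P^2\big)\le T\Psi_\tau-\frac{\gamma^2}{2\kappa}\mathbb E\sum|e_t|^2+O(\sqrt TR^4)+O(\epsilon)\mathcal E.$$

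For small $\epsilon$, the conditional regret after time $n$ is therefore at most
$$T(\Psi_\tau+O(\tau))+O(\sqrt TR^4)+O(\epsilon)|x_{n+1}|^2.$$

If $\|\delta\|>\tau$, all gains played are still within $O(\epsilon)$ of $K$. By (5.1) and Lemma 3.1, the conditional regret is at most $O(T)+O(\epsilon)|x_{n+1}|^2$. By Lemma 5.1, this case has probability $O(\tau^{-2})(1/n+V/n^2)$.

Now take expectations and add the probing phase. The coefficient of $V$ is
$$-\gamma^2/(8\kappa)+O(\epsilon)+O(\tau^{-2}T^{-1/3}),$$
which is negative for small $\epsilon$ and large $T$. Hence $\limsup_T\mathcal R_T(\mathcal M)/T\le\Psi_\tau+O(\tau)$. Let $\tau\downarrow0$. ∎

## B Proofs for Section 2.3

**Proof of Corollary 1.** At $s=0$ we have $P=Q+K^\top K+M^\top PM$. Hence $\|K\|^2\le p$ and $\|M^k\|^2\le p(1-1/p)^k$. It follows that $\|\Gamma\|\le p^2$ and $\|A_0\|\le\sqrt p\,(1+p)$.

Lemma 3.2 with $s_0=0$ now gives regularity for $s\le1/C$, with all constants polynomial in $p$. Since $\dot F=E+s\dot N$ and $\Gamma\succeq I$, the margin is at least $(1-Cs)^2-Cs\ge1/2$. The last statement follows from Theorems 1 and 3. ∎

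**Proof of Corollary 2.** Suppose the regret on $\theta$ is $o(T)$ along a subsequence. As in Theorem 2, $\mathbb E\sum_t|u_t-Kx_t|^2=o(T)$ on the system $(F,B)$. Comparison with $x_t^\circ$, as in Lemma 4.1, shows that $T^{-1}\sum_t|(K^\sharp-K)x_t|^2$ tends to $\|K^\sharp-K\|_\Gamma^2>0$ in probability. This contradicts convergence to $K^\sharp$.

For a scalar plant with $B\neq0$, the gain determines $N$, and (1.3) reads
$$P-N^2/P=Q+(B^2-s)N^2,\qquad A=N(1/P+B^2-s).$$
The left side of the first equation is strictly increasing in $P>0$. So $N$ determines $P$, and then $A$. Since $F=A+sN\ne A$, we get $K(F,B)\ne K(\theta)$.

If the LQR problem for $(F,B)$ had the same $N$, the first equation would give $P_{\rm lqr}>P$. The second would give $N(1/P_{\rm lqr}+B^2)=F=N(1/P+B^2)$, a contradiction. ∎

**Proof of Proposition 5.** The first coordinate is uncontrolled and has gain $1/(1-a)$ at frequency zero. For $\sqrt s<1-a$, let $p$ be the smaller root of $sp^2-(1+s-a^2)p+1=0$. Then $0<sp<\sqrt s$, so $m=a/(1-sp)$ lies in $(a,1)$.

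The matrices $P=\operatorname{diag}(p,1)$ and $M=\operatorname{diag}(m,0)$ solve (1.3), so the plant is regular. Moreover,
$$p=1+apm\ge\frac1{1-a^2},\qquad\Gamma=\operatorname{diag}\Big(\frac1{1-m^2},1\Big).$$
Put $h=apm/2$ and take
$$E=\begin{pmatrix}0&1-sp\\-sh&0\end{pmatrix}.$$
Equation (3.1) gives
$$\dot P=\begin{pmatrix}0&ap\\ap&0\end{pmatrix},\qquad\dot M=\begin{pmatrix}0&1\\-h&0\end{pmatrix},\qquad\dot F=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\dot K=\begin{pmatrix}-h&0\end{pmatrix}.$$
Therefore
$$\mathcal H_{\theta_0}(E)=1-sp-\frac{2sh^2}{1-m^2}<1-\frac{sa^4}{2(1-a^2)^3}\le1-\frac{a^4\gamma_\star^3}{16\gamma^2}.$$
Since $a^4>16/25$, this is negative whenever $\gamma^2\le\gamma_\star^3/25$. ∎
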